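# Global Complexity and Recovery Guarantees for Safeguarded Riemannian Gradient Descent with Small Random Errors on Fixed-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold of $m\times n$ matrices of rank $r$ is incomplete and has unbounded curvature. The usual complexity theory of Riemannian gradient descent (RGD) does not apply to it, and exact RGD can converge to a non-stationary matrix. We show that small random errors in the Riemannian gradient remove this obstruction, provided the step size is chosen by a two-point rule whose fallback is scaled to the local curvature. For objectives that are bounded below and have Lipschitz gradient and Hessian, the method finds an approximately stationary point of the bounded-rank problem in $\tilde O(\varepsilon^{-2})$ iterations, with high probability, from every initial point. The relative errors must be independent, square-summable and spread in all directions. The bound is polynomial in $r$ and polylogarithmic in the dimensions and in the inverse error size. For noiseless matrix sensing with restricted isometry constant $\delta_{2r}<1/2$, the method recovers every matrix of rank at most $r$ from every initial point, at a nearly linear rate that does not depend on the condition number of the target. Recovery can fail if the errors vanish or if $\delta_{2r}>1/2$.

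## 1 Introduction

We consider the problem
$$\min_{X\in\mathcal R_r} f(X),\qquad \mathcal R_r:=\{X\in\mathbb R^{m\times n}:\operatorname{rank}X=r\},\qquad 1\le r<\min\{m,n\},\tag{1}$$
where $f$ is smooth and possibly nonconvex. Riemannian methods suit (1) because a step uses only the tangential part of the gradient and the SVD of a $2r\times2r$ matrix.

**Motivation: inexact RGD on an incomplete manifold.** Li, Balzano, Needell and Lyu [16] ask when the iteration
$$\textbf{(Inexact RGD)}\qquad X_{k+1}=\operatorname{Rtr}_{X_k}\big(-\alpha_k(\operatorname{grad}f(X_k)+e_k)\big)\tag{2}$$
converges, and at what cost. They prove an $O(\varepsilon^{-2})$ bound when the optimality gaps caused by the errors are summable. Their hypotheses include compact sublevel sets, a positive lower bound on the injectivity radius, and uniformly smooth tangential majorizers.

All experiments in [16] involve $\mathcal R_r$, where these hypotheses fail in general, because the curvature blows up as $\sigma_r(X)\to0$. The conclusion can fail too. Exact RGD may converge to a rank-deficient matrix at which a descent direction exists [10, 15].

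We show that on $\mathcal R_r$ random errors are what makes a global guarantee possible, and that they may be extremely small. The following is a consequence of our general results (see Appendix D for the proof).

**Corollary 1.1 (Recovery from every initial point).** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal A$ consist of $q\ge Cr(m+n)$ sensing matrices with independent $\mathcal N(0,1/q)$ entries. With probability at least $1-2e^{-cq}$, the following holds for every $X^*$ of rank at most $r$ and every $X_0\in\mathcal R_r$.*

*Apply Algorithm 1 to $f(X)=\frac12\|\mathcal A(X-X^*)\|^2$, with $L=3/2$, $G=\sqrt{3f}$, and errors drawn uniformly from the unit ball at relative size $\nu_k=(k+2)^{-s}$, where $s\ge1$ is arbitrary. Then $X_k\to X^*$ almost surely. For $\varepsilon\in(0,1)$, we have $\|X_N-X^*\|\le\varepsilon\|X_0-X^*\|$ with probability at least $0.99$ whenever*
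$$N\ge\big(2rs\log(mnN)\big)^{C}\Big(1+\log\Big(1+\frac{\|X_0-X^*\|}{\sigma_r(X_0)}\Big)+\log\frac1\varepsilon\Big).$$

The number of measurements has the optimal order. Neither it nor the number of iterations involves the smallest nonzero singular value of $X^*$.

**A second measure of progress.** Near a rank-deficient matrix, the step size that the curvature allows is proportional to $\sigma_r(X)$. The decrease of $f$ in one step can then be arbitrarily small, so $f$ alone cannot bound the number of steps.

Our main tool is a second potential, namely the derivative of $f$ along the gradient of
$$X\mapsto 6\|X\|_*-1/\|X^\dagger\|_*.$$
This function is homogeneous of degree one, so its gradient is bounded and scale-invariant. Up to terms that the decrease of $f$ controls, the potential drops whenever the polar factor or the normalized pseudoinverse of $X$ moves. The drop does not shrink with $\sigma_r(X)$.

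If neither potential drops during a window of steps, then the Hessian multiplied by the step size is almost constant, even if $\sigma_r$ is collapsing geometrically. A coupling argument shows that, in the presence of negative curvature, such a window is very unlikely unless the step size is growing.

### 1.1 Related Works

The incompleteness of $\mathcal R_r$ is discussed in [21], and the convergence theorem of [18] gives stationarity when the limit has rank $r$. Levin, Kileel and Boumal [15] construct non-stationary limits, which they call apocalypses. Known remedies use a second-order method on a smooth lift [15] or explicit rank reduction [17].

Hou, Li and Zhang study randomly initialized RGD on positive semidefinite matrices with population losses. They prove rates under assumptions on the trajectory [9], and almost sure avoidance of spurious points of rank $r-1$ [10].

The escape of perturbed gradient methods from strict saddles is due to [8, 12]. Our coupling of two trajectories that differ along the most unstable direction is the idea of Jin et al. [12]. The Riemannian versions [7, 20] assume uniform bounds on the geometry or on the pullbacks, which are not available on $\mathcal R_r$.

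For matrix sensing, Wei et al. [22] prove recovery by RGD from a hard-thresholding initialization when $\delta_{3r}\le c/(\kappa\sqrt r)$, where $\kappa$ is the condition number of $X^*$. Gaussian sample sizes linear in $r$ have since been obtained for several methods with spectral initialization [5, 14, 19]. Perturbed gradient descent on the factorized problem converges globally under a constant restricted isometry bound [3], with an iteration count that depends on $\sigma_r(X^*)$. The value $1/2$ is the known threshold for the absence of spurious local minima [23, 24, 25]; see also [13].

Iterative hard thresholding also converges globally under a constant restricted isometry bound [11], in fewer iterations than we prove for RGD. It truncates a step along the full gradient, whereas we study a method that moves only in the tangent space.

### 1.2 Our Contributions

**(1)** (Iteration complexity) For inexact RGD with the step rule of Algorithm 1 and random errors satisfying (A2), we prove an $\tilde O(\varepsilon^{-2})$ bound for a stationarity measure that detects apocalypses. We assume no compactness and no lower bound on $\sigma_r(X_k)$. See Theorem 3.2.

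**(2)** (Size of the errors) The bound depends only polylogarithmically on the inverse error size and on $m,n$. The errors need not have mean zero.

**(3)** (Global recovery) For noiseless sensing with $\delta_{2r}<1/2$, we obtain recovery from every initial point at a rate free of the condition number. The rank may be overestimated. See Theorem 4.1.

**(4)** (Necessity) The errors cannot be removed, and $1/2$ cannot be replaced by a larger constant. See Proposition 4.2, which adapts known examples.

### 1.3 Preliminaries and Notations

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Let $X=U\Sigma V^T\in\mathcal R_r$ be a compact SVD, and put $P_U=UU^T$ and $P_U^\perp=I-P_U$. The tangent projection is $\mathcal P_XZ=Z-P_U^\perp ZP_V^\perp$. The retraction $\operatorname{Rtr}_X(\xi)$ is a best approximation of $X+\xi$ of rank at most $r$, with ties broken measurably. We set
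$$g=\operatorname{grad}f(X)=\mathcal P_X\nabla f(X),\qquad g^\perp=\nabla f(X)-g,\qquad h(X)=\Big(\sum_{i=1}^r\frac1{\sigma_i(X)}\Big)^{-1}.$$
Note that $\sigma_r(X)/r\le h(X)\le\sigma_r(X)$. A subscript $k$ means evaluation at $X_k$, and a prime means evaluation at $X'$.

## 2 Algorithm

The algorithm uses a smoothness constant $L$ and a function $G$ that measures the size of $\nabla f$. Both are specified in (A1) below.

> **Algorithm 1** (Safeguarded inexact RGD)
>
> **Input:** $X_0\in\mathcal R_r$ and the number of iterations $N$.
>
> For $k=0,\dots,N-1$:
> 1. Obtain the inexact gradient $g_k+e_k$, where $e_k=\nu_kG_k\,\mathcal P_{X_k}\Xi_k$.
> 2. Compute the trial point $\tilde X=\operatorname{Rtr}_{X_k}\big(-\frac1{4L}(g_k+e_k)\big)$.
> 3. (*Long step*) If $f(\tilde X)\le f(X_k)-\frac{G_k^2}{2000\,rL}$, set $X_{k+1}=\tilde X$.
> 4. (*Short step*) Otherwise set $X_{k+1}=\operatorname{Rtr}_{X_k}\big(-a_k(g_k+e_k)\big)$, where
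> $$a(X):=\frac1{50\,\big(L+G(X)/h(X)\big)}.$$

Here $\nu_k$ is the relative size of the error and $\Xi_k$ is a random matrix. The quantity $L+G/h$ bounds the norm of the Riemannian Hessian.

Every iteration has the form (2). In the language of [16], it minimizes the prox-linear model $\langle g_k,\xi\rangle+\|\xi\|^2/(2\alpha_k)$ with optimality gap $\alpha_k\|e_k\|^2/2$.

In matrix sensing, $G$ is a multiple of the residual norm. The algorithm then uses only values of $f$ and inexact Riemannian gradients.

## 3 Statement of Results

### 3.1 Optimality and Complexity Measures

A small Riemannian gradient says little near the boundary of $\mathcal R_r$. A matrix of rank less than $r$ is stationary for the bounded-rank problem only if $\nabla f$ vanishes there [15]. We therefore use a stronger measure.

**Definition 3.1.** Let $\varepsilon>0$ and $\gamma\in(0,1]$. A point $X\in\mathcal R_r$ is *$(\varepsilon,\gamma)$-stationary* if
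$$\|\nabla f(X)\|_2\le\varepsilon,\qquad\text{or}\qquad \|\operatorname{grad}f(X)\|\le\varepsilon\ \text{ and }\ \operatorname{Hess}f(X)\succeq-\gamma L.$$

In both cases $\|\nabla f(X)\|_2\le\varepsilon+2L\sigma_r(X)$, by (3) below. Consider a limit of such points as $\varepsilon,\gamma\to0$. Either it satisfies $\nabla f=0$, or it has rank $r$ and is a second-order critical point on $\mathcal R_r$.

### 3.2 Statement of Results

**(A1)** (Objective) The function $f$ is $C^2$ on $\mathbb R^{m\times n}$ and bounded below by $f_*$. Moreover:

**(i)** $|\langle A,\nabla^2f(X)[A']\rangle|\le L\|A\|\|A'\|$ for all $X$ and all $A,A'$ of rank at most $2r$.

**(ii)** $\nabla^2f$ is $M$-Lipschitz in operator norm.

**(iii)** $G$ is $L$-Lipschitz on $\mathcal R_r$ for the Frobenius distance, and
$$\|\nabla f\|_2\le G\le3\sqrt r\,\|\nabla f\|_2,\qquad G^2\le2L(f-f_*).$$

Part (iii) does not restrict $f$, because $G=\|\nabla f\|_2$ always satisfies it. For the last inequality, take a step of length $G/L$ along the top singular pair of $-\nabla f$.

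**(A2)** (Errors) The $\nu_k>0$ are deterministic and $\sum_{k<N}\nu_k^2\le1$. The $\Xi_k$ are independent and have densities supported in the Frobenius unit ball. If a Borel set $E$ meets every line in some fixed direction in length at most $t$, then $\mathbb P(\Xi_k\in E)\le mn\,t$.

By Fubini's theorem, the last condition holds for the uniform law on the unit ball. It also holds for independent entries uniform on $[-1,1]/\sqrt{mn}$. By Lemma B.1(a), the optimality gaps are summable, as in [16].

For a failure probability $p\in(0,1)$, define
$$\nu=\min_{k<N}\nu_k,\qquad \ell=\log\frac{mnN}{p\,\nu},\qquad u(X)=\log\Big(1+\frac{G(X)}{L\,h(X)}\Big).$$

**Theorem 3.2 (Complexity).** *There is an absolute constant $C$ with the following property. Assume (A1) and (A2). Let $X_0\in\mathcal R_r$, $\gamma\in(0,1]$ and $\varepsilon>0$ with $M\varepsilon\le L^2$. If*
$$N\ge\Big(\frac{2r\ell}{\gamma}\Big)^{C}\Big(1+u(X_0)+\frac{L\,(f(X_0)-f_*)}{\varepsilon^2}\Big),$$
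*then with probability at least $1-p$ one of the iterates $X_0,\dots,X_N$ of Algorithm 1 is $(\varepsilon,\gamma)$-stationary.*

The geometry of $\mathcal R_r$ enters only through $u(X_0)$, which is logarithmic in $1/\sigma_r(X_0)$. The curvature met later along the trajectory does not enter.

**Corollary 3.3 (Asymptotic stationarity).** *Assume (A1), assume (A2) for every $N$, and suppose that $\log(1/\nu_k)\le k^{o(1)}$. Then, almost surely, if the iterates are bounded, they have a limit point $\bar X$ such that either $\nabla f(\bar X)=0$, or $\bar X\in\mathcal R_r$ is a second-order critical point.*

The proofs are in Appendix C.

## 4 Applications

### 4.1 Low-rank Matrix Recovery

Let $\operatorname{rank}X^*\le r$ and $f(X)=\frac12\|\mathcal A(X-X^*)\|^2$. We write $\delta_{2r}\le\delta$ if
$$(1-\delta)\|Z\|^2\le\|\mathcal AZ\|^2\le(1+\delta)\|Z\|^2\qquad\text{whenever }\operatorname{rank}Z\le2r.$$
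For $\delta<1/2$ we take $L=3/2$ and $G=\sqrt{2Lf}$. The long step is then accepted exactly when it reduces $f$ by at least the fraction $1/(1000r)$.

**Theorem 4.1 (Global recovery).** *There is an absolute constant $C$ with the following property. Assume $\delta_{2r}\le\delta<1/2$ and (A2). Let $X_0\in\mathcal R_r$ and $\varepsilon\in(0,1)$. If*
$$N\ge\Big(\frac{2r\ell}{1-2\delta}\Big)^{C}\Big(1+u(X_0)+\log\frac1\varepsilon\Big),$$
*then Algorithm 1 gives $\|X_N-X^*\|\le\varepsilon\|X_0-X^*\|$ with probability at least $1-p$. If the errors are as in Corollary 3.3, then $X_k\to X^*$ almost surely.*

### 4.2 Necessity of the Hypotheses

**Proposition 4.2.**

**(i)** *Let $\mathcal A$ be the identity and $\nu_k\equiv0$. There are $X^*,X_0\in\mathcal R_r$ such that $\|X_k-X^*\|\ge1$ for all $k$.*

**(ii)** *Let $\delta\in(1/2,1)$. There are $\mathcal A$ with $\delta_{2r}\le\delta$ and $X^*,X_0\in\mathcal R_r$ such that Algorithm 1, with $L=1+\delta$ and $G=\sqrt{2Lf}$, stays bounded away from $X^*$ whenever $\|\Xi_k\|\le1$ and $\sum_k\nu_k^2$ is small enough.*

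Part (i) is essentially Example 1.1 of [10]. Part (ii) is a version of the counterexamples in [25, 13].

## 5 Conclusion and Limitations

With a safeguarded step size and random errors, inexact RGD has a global complexity guarantee on the fixed-rank manifold, although the exact method can fail. In noiseless matrix sensing it succeeds from every initial point for every restricted isometry constant below $1/2$.

The exponent $C$ given by our proof is large, and we have not optimized it. In particular, we do not know whether the dependence on $r$ can be removed. The results concern one smooth block and the step rule of Algorithm 1. They do not cover constant steps, ordinary Armijo backtracking or deterministic errors.

## References

[1] P.-A. Absil, R. Mahony, J. Trumpf. An extrinsic look at the Riemannian Hessian. *Geometric Science of Information*, 2013.

[2] N. Boumal. *An Introduction to Optimization on Smooth Manifolds*. Cambridge University Press, 2023.

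[3] Y. Bi, H. Zhang, J. Lavaei. Local and global linear convergence of general low-rank matrix recovery problems. arXiv:2104.13348.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] J.-F. Cai, T. Wu, R. Xia. Fast non-convex matrix sensing with optimal sample complexity. *UAI*, 2025.

[6] E. J. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.

[7] C. Criscitiello, N. Boumal. Efficiently escaping saddle points on manifolds. *NeurIPS*, 2019.

[8] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[9] T. Y. Hou, Z. Li, Z. Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467.

[10] T. Y. Hou, Z. Li, Z. Zhang. Asymptotic escape of spurious critical points on the low-rank matrix manifold. arXiv:2107.09207.

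[11] P. Jain, R. Meka, I. Dhillon. Guaranteed rank minimization via singular value projection. *NeurIPS*, 2010.

[12] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[13] A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[14] Z. Li, M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.

[15] E. Levin, J. Kileel, N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.*, 2023.

[16] Y. Li, L. Balzano, D. Needell, H. Lyu. Convergence and complexity guarantee for inexact first-order Riemannian optimization algorithms. *ICML*, 2024.

[17] G. Olikier, K. A. Gallivan, P.-A. Absil. An apocalypse-free first-order low-rank optimization algorithm. Preprint, 2022.

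[18] R. Schneider, A. Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM J. Optim.*, 2015.

[19] D. Stöger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. *COLT*, 2025.

[20] Y. Sun, N. Flammarion, M. Fazel. Escaping from saddle points on Riemannian manifolds. *NeurIPS*, 2019.

[21] B. Vandereycken. Low-rank matrix completion by Riemannian optimization. *SIAM J. Optim.*, 2013.

[22] K. Wei, J.-F. Cai, T. F. Chan, S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM J. Matrix Anal. Appl.*, 2016.

[23] H. Zhang, Y. Bi, J. Lavaei. General low-rank matrix optimization: geometric analysis and sharper bounds. *NeurIPS*, 2021.

[24] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. Preprint, 2021.

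[25] R. Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? *NeurIPS*, 2018.

## Appendix A: Preliminaries on the Fixed-Rank Manifold

**Convention.** The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide a factor of at most $(2r/\gamma)^{c}$, where $c$ is an absolute constant. Thus the three matrix norms are equivalent on matrices of rank at most $4r$, and $\|g\|\lesssim G$.

We use the Weyl and Eckart–Young theorems freely [4]. Weyl's inequality shows that $h$ is $1$-Lipschitz. From (A1)(i), for every matrix $A$ and all $X,X'\in\mathcal R_r$,
$$\|\nabla^2f(X)[A]\|_2\le L\|A\|_*,\qquad \|\nabla f(X')-\nabla f(X)\|_2\le L\|X'-X\|.$$

**The Hessian.** Put $K=\|g^\perp\|_2/\sigma_r(X)$, so that $K\le G/h$. By [1, 2, 21],
$$\operatorname{Hess}f(X)=\mathcal P_X\nabla^2f(X)\mathcal P_X+\mathcal W,\qquad \mathcal WZ=g^\perp Z^TX^{\dagger T}+X^{\dagger T}Z^Tg^\perp.$$
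The operator $\mathcal W$ is self-adjoint and has norm $K$. It vanishes on normal matrices and on matrices of the form $UAV^T$.

If $g^\perp\ne0$ and $(y,z)$ is its top singular pair, then $yv_r^T-u_rz^T$ is an eigenvector of $\mathcal W$ with eigenvalue $-K$. Hence the least eigenvalue of the Hessian satisfies $\lambda_{\min}\le L-K$. Distinguishing the cases $K\le2L$ and $K>2L$ gives
$$\lambda_{\min}\ge-\gamma L\ \Rightarrow\ K\le2L,\qquad\quad \lambda_{\min}<-\gamma L\ \Rightarrow\ \lambda_{\min}\le-\tfrac\gamma3(L+K).\tag{3}$$

**Two points.** Let $Q=UV^T$ be the polar factor of $X$. For $X,X'\in\mathcal R_r$, put $D=X'-X$ and
$$\omega=\min\{\|Q'-Q\|,\ \|D\|/h,\ \|D\|/h'\}.$$
We have $P_{U'}^\perp P_U=P_{U'}^\perp(Q-Q')Q^T=-P_{U'}^\perp DX^\dagger$. The subspaces have equal dimension, so this identity and its symmetric version give $\|P_U-P_{U'}\|_2\le\omega$. The same holds for $V$. Since also $P_{U'}^\perp DP_{V'}^\perp=P_{U'}^\perp DP_VP_{V'}^\perp$, we obtain
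$$\|(\mathcal P_{X'}-\mathcal P_X)Z\|\lesssim\omega\|Z\|_2,\qquad \|D-\mathcal P_{X'}D\|\le\omega\|D\|.\tag{4}$$

If $K>0$, then $X$ is a best rank-$r$ approximation of $X+g^\perp/K$. Therefore
$$\langle g^\perp,X'-X\rangle\le\tfrac K2\|X'-X\|^2\qquad\text{whenever }\operatorname{rank}X'\le r.\tag{5}$$

**One step.** For a tangent vector $\xi$, write
$$X_+=\operatorname{Rtr}_X(\xi),\qquad S=X_+-X,\qquad R=\xi-S.$$
The residual $R$ is normal at $X_+$, and $\|R\|_2\le\|\xi\|_2$. Comparing $X_+$ with $X+P_U\xi$ and $X+\xi P_V$, as in [18], gives $\|R\|^2\le\|\xi\|^2/2$. Hence
$$\tfrac14\|\xi\|\le\|S\|\le2\|\xi\|,\qquad \langle\xi,S\rangle\ge\tfrac12\|S\|^2+\tfrac14\|\xi\|^2.\tag{6}$$
In a short step $\|\xi\|_2\le3aG\le3h/50$, so
$$X_+\in\mathcal R_r,\qquad h_+\ge h/2,\qquad \|S\|+\|\xi\|\lesssim aG\le h.\tag{7}$$
A long step preserves the rank almost surely, because $\Xi_k$ has a density. If $G_k=0$, the step is long and the iterates are constant from then on.

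## Appendix B: Preliminary Lemmas

Write $F_k=f(X_k)-f_*$.

**Lemma B.1 (Descent).** *Let $\xi=-\alpha(g+e)$ with $e$ tangent and $\alpha\le1/(4L)$. If $\alpha K\le1/4$ or $\|g^\perp\|_2\le\|g\|/(8\sqrt r)$, then*
$$f(X_+)\le f(X)-\frac{\|S\|^2}{8\alpha}-\frac\alpha{16}\|g\|^2+3\alpha\|e\|^2.\tag{8}$$
*In particular, (8) holds for every short step. Moreover:*

**(a)** *$F_{k+1}\le(1+\nu_k^2)F_k$. Hence $F_j\le3F_k$ for $k\le j\le N$.*

**(b)** *If step $k$ is short and $\nu_k\le1/(50\sqrt r)$, then $G_k/h_k\le27r^2K_k$.*

*Proof.* By (A1) and (6),
$$f(X_+)-f(X)\le-\frac{\|S\|^2}{2\alpha}-\frac\alpha4\|g+e\|^2+\|e\|\|S\|+\langle g^\perp,S\rangle+\frac{\|S\|^2}{8\alpha}.$$
Use $\|g+e\|^2\ge\frac12\|g\|^2-\|e\|^2$ and $\|e\|\|S\|\le\|S\|^2/(8\alpha)+2\alpha\|e\|^2$. In the first case, (5) gives $\langle g^\perp,S\rangle\le\|S\|^2/(8\alpha)$. In the second,
$$\langle g^\perp,S\rangle\le\sqrt{2r}\,\|g^\perp\|_2\|S\|\le\frac{\|S\|^2}{8\alpha}+\frac\alpha{16}\|g\|^2.$$
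This proves (8).

Part (a) follows because long steps do not increase $f$, while $3a_k\|e_k\|^2\le\nu_k^2F_k$.

For (b), suppose that $\|g^\perp\|_2\le\|g\|/(8\sqrt r)$. Then $G\le4\sqrt r\|g\|$. By (8), the trial point decreases $f$ by at least
$$\frac{G^2}{1024\,rL}-\frac{3\nu_k^2G^2}{4L}\ge\frac{G^2}{2000\,rL},$$
so the step is long. For a short step we therefore have $G\le3\sqrt r(\|g\|+\|g^\perp\|_2)\le27r\|g^\perp\|_2$. Now use $h\ge\sigma_r/r$. ∎

We next define the second potential. Write $X=QH$ with $H=(X^TX)^{1/2}$, and set
$$B=hH^\dagger,\qquad Y=6Q-QB^2,\qquad d(X,X')^2=\|Q'-Q\|^2+\|B'-B\|^2.$$
The matrix $B$ is positive semidefinite with trace one. Also $QB=hX^{\dagger T}$, $\langle X,QB^2\rangle=h$ and $\|Y\|_2\le6$. None of $Q,B,Y$ changes when $X$ is multiplied by a positive number.

**Lemma B.2 (Monotonicity).** *For all $X,X'\in\mathcal R_r$, with $D=X'-X$ and $d=d(X,X')$,*
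$$\langle D,Y'-Y\rangle\ge\tfrac h2\,d^2,\qquad\quad |h'-h-\langle QB^2,D\rangle|\le8d\,\|D\|.\tag{9}$$

*Proof.* Put $E=Q'-Q$, $Z=B'-B$, $P=Q^TQ$ and
$$\theta=\langle X,Q-Q'\rangle=\sum_i\sigma_i\,(1-u_i^TQ'v_i).$$
The numbers $1-u_i^TQ'v_i$ are nonnegative and sum to $\|E\|^2/2$. Each is at least $\|E^Tu_i\|^2/2$. Hence
$$h\|E\|^2\le2\theta,\qquad \|H^{1/2}Q^TE\|^2\le2\theta.$$

In the same way, the numbers $c_i=1-\langle Qv_i',Q'v_i'\rangle$ are nonnegative and sum to $\|E\|^2/2$, and $\|Qv_i'\|^2\ge1-2c_i$. Since $B'$ is a convex combination of the matrices $v_i'v_i'^T$,
$$\operatorname{tr}(Q^TQ'B')\ge1-\tfrac12\|E\|^2,\qquad \operatorname{tr}(PB')\ge1-\|E\|^2.$$
In particular $\|(I-P)Z\|^2=\|(I-P)B'\|^2\le\operatorname{tr}((I-P)B')\le\|E\|^2$. Thus
$$\|H^{1/2}Z\|^2\ge h\|PZ\|^2\ge h\|Z\|^2-2\theta.$$

Using $HB'=hP+HZ$ and $Q^TQ'=P+Q^TE$, we expand
$$\begin{aligned}\langle X,Q'B'^2\rangle&=\langle HB',Q^TQ'B'\rangle\\
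&=h\operatorname{tr}(Q^TQ'B')+h\big(\operatorname{tr}(PB')-1\big)+\|H^{1/2}Z\|^2+\langle H^{1/2}Z,H^{1/2}Q^TEB'\rangle\\
&\ge h-\tfrac32h\|E\|^2+\tfrac12\|H^{1/2}Z\|^2-\theta .\end{aligned}$$
Therefore
$$\langle X,Q'B'^2\rangle\ge h+\tfrac h2\|Z\|^2-5\theta.\tag{10}$$
It follows that $\langle X,Y-Y'\rangle\ge\theta+\frac h2\|Z\|^2\ge\frac h2d^2$. Adding the same inequality with $X$ and $X'$ exchanged proves the first claim.

Let $\theta'=\langle X',Q'-Q\rangle\ge0$. Inequality (10) and its exchanged form give
$$\langle Q'B'^2,D\rangle-5\theta\le h'-h\le\langle QB^2,D\rangle+5\theta'.$$
Since $\theta+\theta'=\langle D,E\rangle\le d\|D\|$ and $\|Q'B'^2-QB^2\|\le3d$, the second claim follows. ∎

For $\tau>0$, define
$$\Psi(X)=\langle\nabla f(X),Y(X)\rangle,\qquad \Phi=f+\tau\Psi.$$
Note that $|\Psi|\le6rG$. The parameter $\tau$ is used only in the analysis. Write $d_k=d(X_k,X_{k+1})$.

**Lemma B.3 (Decrease of the potential).** *Every step satisfies*
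$$\Phi_{k+1}\le\Phi_k-\Gamma_k+O(L\tau^2)+\|e_k\|^2/L,$$
*where*
$$\Gamma_k=\begin{cases}L\|S_k\|^2+\frac{a_k}{16}\|g_k\|^2+\tau G_kd_k^2&\text{for a short step},\\[2pt] G_k^2/(4000\,rL)&\text{for a long step}.\end{cases}$$

The term $\tau G_kd_k^2$ carries no factor of the step size. This is what makes the lemma useful near the boundary.

*Proof.* In a long step $\|S\|\lesssim G/L$. Hence $G_+\lesssim G$ and $|\Psi_+-\Psi|\lesssim G$. The claim follows from the acceptance test and Young's inequality.

Consider a short step. We have $\nabla f(X)=-(S+R)/a-e+g^\perp$ and $\langle R,Y_+\rangle=\langle g^\perp,Y\rangle=0$. Therefore
$$\langle\nabla f(X),Y_+-Y\rangle=-\tfrac1a\langle S,Y_+-Y\rangle+\tfrac1a\langle R,Y\rangle+\langle g^\perp,Y_+\rangle-\langle e,Y_+-Y\rangle.$$
By (9), the first term is at most $-hd^2/(2a)\le-25Gd^2$. The third satisfies
$$|\langle g^\perp,Y_+\rangle|\le G\,\|P_U^\perp Y_+P_V^\perp\|_*\le6G\,\|P_U^\perp U_+\|\,\|P_V^\perp V_+\|\le6Gd^2.$$
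Since $\|R\|_2\le3aG$, the same argument bounds the second term by $18Gd^2$. The fourth is at most $12\sqrt r\|e\|$.

Finally, $\langle\nabla f(X_+)-\nabla f(X),Y_+\rangle\le6\sqrt rL\|S\|$. Altogether,
$$\Psi_+-\Psi\le-Gd^2+6\sqrt rL\|S\|+12\sqrt r\|e\|.$$
Multiply by $\tau$, add (8), and apply Young's inequality, using $a\le1/(50L)$. ∎

## Appendix C: Convergence Analysis

Set
$$T=\big\lceil(2r/\gamma)^{C_1}\ell\,\big\rceil,\qquad \eta=T^{-6}.$$
The argument involves finitely many hidden factors, none of which depends on $C_1$. We take the absolute constant $C_1$ so large that all of them are negligible compared with $(2r/\gamma)^{C_1}$.

Divide the iterations into consecutive *windows* of $T$ steps, discarding any remainder. When we discuss one window, we index its iterates as $X_0,\dots,X_T$. A window is called:

- *rising* if $a(X_T)\ge2a(X_0)$;
- *active* if it is not rising and $\nu_j\le\eta$ for all its steps;
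- *stalled* if it is active, all its steps are short, and
$$\sum_jd_j\le\eta,\qquad \sum_j\|S_j\|\le\eta\min\{G_0/L,\ L/M\}.$$

Here $L/M=\infty$ if $M=0$.

### C.1 Counting Active Windows

**Lemma C.1.** *With probability at least $1-p/2$, the following holds. For every integer $W$ with $8(u(X_0)+T^{14})\le W\le N/T$, at least $W/(8T^2)$ of the first $W$ windows are active.*

*Proof.* We first show that, with this probability, $u_{k+1}\le u_k+T$ for all $k<N$. For a short step, (7) and $G_+\le G+L\|S\|$ give $1+G_+/(Lh_+)\lesssim1+G/(Lh)$, which suffices.

For the trial point, assume $G>0$. Let $\xi$ be the trial vector and $A=U^T(X+\xi)V$. Then $\sigma_r(\tilde X)\ge\sigma_r(A)$, and $A$ is almost surely invertible. Put
$$\varsigma=\frac{t\nu_kG}{4L},\qquad t=\frac p{4r^3mnN}.$$
If $\sigma_r(A)\le\varsigma$, then $|(A^{-1})_{ji}|\ge1/(r\varsigma)$ for some $i,j$.

Moving $\Xi_k$ in the direction $u_iv_j^T$ changes only $A_{ij}$, at rate $\nu_kG/(4L)$. By Cramer's rule, along such a line $(A^{-1})_{ji}$ is either zero or the reciprocal of $A_{ij}$ minus a constant. So the inequality $|(A^{-1})_{ji}|\ge1/(r\varsigma)$ holds on a set of length at most $2rt$.

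By (A2), $\mathbb P(\sigma_r(\tilde X)\le\varsigma)\le2r^3mn\,t=p/(2N)$. Outside this event, a long step gives $G_+/(Lh_+)\lesssim1/(t\nu)$, and hence $u_{k+1}\le T$. A union bound proves the claim.

Now $u=-\log(50La)\ge0$. A rising window lowers $u$ by at least $\log2$, and any window raises it by at most $T^2$. So at least $(W\log2-u(X_0))/(2T^2)$ of the first $W$ windows are not rising. Since $\sum\nu_k^2\le1$, at most $\eta^{-2}=T^{12}$ windows contain a step with $\nu_k>\eta$. The difference is at least $W/(8T^2)$. ∎

### C.2 Escape under Unbounded Curvature

**Lemma C.2.** *Condition on the history up to the start $X_0$ of a window. If $\lambda_{\min}(\operatorname{Hess}f(X_0))<-\gamma L$, then the window is stalled with probability at most $p/(2N)$.*

*Proof.* We may assume that some choice of the errors makes the window stalled. Write $\mathcal P_j=\mathcal P_{X_j}$.

**Step 1: Quantities that are almost constant.** In a stalled window, the definition and (4) give
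$$\|Q_j-Q_0\|+\|B_j-B_0\|\lesssim\eta,\qquad \|g_j-g_0\|+\|g_j^\perp-g_0^\perp\|_2+|G_j-G_0|+L|h_j-h_0|\lesssim\eta G_0.$$
Since $a/h=1/(50(Lh+G))$ and $aX^{\dagger T}=(a/h)QB$, it follows that
$$\frac{a_j}{h_j}=(1+O(\eta))\frac{a_0}{h_0},\qquad L|a_j-a_0|\lesssim\eta,\qquad G_0\big\|a_jX_j^{\dagger T}-a_0X_0^{\dagger T}\big\|\lesssim\eta.\tag{11}$$
The ratio $h_j/h_0$ need not be close to one.

By (6), $a_j\|g_j\|\le4\|S_j\|+a_j\|e_j\|$. Also $R_j=(I-\mathcal P_{j+1})(\xi_j-S_j)$, to which we apply (4) and (7). These give
$$a_j\|g_j\|\lesssim\eta G_0/L,\qquad \|R_j\|\lesssim\eta h_j.\tag{12}$$

**Step 2: The difference of two stalled trajectories.** Let $(X_j)$ and $(X_j')$ be stalled trajectories from $X_0$ that use the same $\Xi_j$ for all $j\ge1$. Put $D_j=X_j'-X_j$. Then
$$D_{j+1}=D_j+(\xi_j'-\xi_j)-R_j'+R_j.$$
Apply $\mathcal P_{j+1}'$, which annihilates $R_j'$. By (4), (7) and (12),
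$$\|\mathcal P_{j+1}'R_j\|\lesssim\|R_j\|\,\|D_{j+1}\|/h_{j+1}\lesssim\eta\|D_{j+1}\|,\qquad \|D_{j+1}-\mathcal P_{j+1}'D_{j+1}\|\lesssim\eta\|D_{j+1}\|.$$
Absorbing these terms and replacing $\mathcal P_{j+1}'$ by $\mathcal P_0$, we get
$$D_{j+1}=\mathcal P_0(D_j+\xi_j'-\xi_j)+O(\eta)\big(\|D_j\|+\|\xi_j'-\xi_j\|\big).\tag{13}$$

Fix $j\ge1$ and drop this index. We estimate the three terms of
$$\xi-\xi'=a'(g'-g)+(a'-a)g+(a'e'-ae).$$

*First term.* By (4), $a'\|g'-g\|\lesssim a'(L+G/h')\|D\|\lesssim\|D\|$. Since $g^\perp X^T=0$ and $X^Tg^\perp=0$, we have the exact identity
$$\mathcal P'(g'-g)=\mathcal P'\big(\nabla f(X')-\nabla f(X)\big)+g^\perp D^TX'^{\dagger T}+X'^{\dagger T}D^Tg^\perp-P_{U'}g^\perp P_{V'}.$$
The last summand is $O(\eta G\|D\|/h')$. On the segment $[X,X']$, the operator $\nabla^2f$ is within $\eta L$ of $\nabla^2f(X_0)$. Also $\|D-\mathcal P_0D\|\lesssim\eta\|D\|$. With (4) and (11), this yields
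$$\mathcal P_0\,a'(g'-g)=a_0\operatorname{Hess}f(X_0)[\mathcal P_0D]+O(\eta)\|D\|.$$

*Second term.* Define
$$\beta=\frac{G_0}{50(Lh_0+G_0)^2},\qquad \Lambda=\beta\,Q_0B_0^2.$$
Then $\|\Lambda\|_*\le\beta\le a_0/h_0\le1/(50G_0)$. Regard $a=h/(50(Lh+G))$ as a function of $(h,G)$. Changing first $G$ and then $h$ gives
$$a'-a=O(aL/G_0)\|D\|+(1+O(\eta))\,\beta\,(h'-h).$$
In particular $G_0|a'-a|\lesssim\|D\|$. By the second inequality of (9) and the first of (12),
$$(a'-a)g=\langle\Lambda,D\rangle g_0+O(\eta)\|D\|.$$

*Third term.* We have $|a'G'-aG|\lesssim\|D\|$ and, by (4), $aG\|(\mathcal P'-\mathcal P)\Xi\|\lesssim\|D\|$. Since $\nu_j\le\eta$, this term is $O(\eta)\|D\|$.

Substituting into (13) gives, for $1\le j<T$,
$$D_{j+1}=\big(\mathcal P_0-a_0\operatorname{Hess}f(X_0)\mathcal P_0\big)D_j-\langle\Lambda,D_j\rangle g_0+O(\eta)\|D_j\|.\tag{14}$$

**Step 3: The linear part.** We claim that there are an operator $J$, a unit tangent vector $w$ at $X_0$ and a number $\rho$, all determined by $X_0$, such that
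$$\rho-1\gtrsim1,\qquad Jw=\rho w,\qquad \|J^i\|_{\rm op}\lesssim T\rho^i\quad(i\le T),\tag{15}$$
$$D_{j+1}=JD_j+O(\sqrt\eta)\|D_j\|\quad(1\le j<T),\qquad a_j\le8a_0\quad(j\le T).\tag{16}$$
The bound on $a_j$ is claimed for every stalled trajectory. The first step of the window is short, so Lemma B.1(b) gives $a_0(L+K_0)\gtrsim1$. Also $a_0(L+K_0)\le1/50$.

*Case 1: $Lh_0>\sqrt\eta\,G_0$.* By (12), $\|\Lambda\|\|g_0\|\le a_0\|g_0\|/h_0\lesssim\sqrt\eta$. Take
$$J=\mathcal P_0-a_0\operatorname{Hess}f(X_0)\mathcal P_0.$$
This operator is self-adjoint and positive semidefinite. Let $(\rho,w)$ be a top eigenpair. By (3), $\rho-1\ge\gamma a_0(L+K_0)/3\gtrsim1$. Moreover $|h_j-h_0|\le\eta G_0/L\le\sqrt\eta\,h_0$, so $a_j\le2a_0$ by (11). This proves the claim in Case 1.

*Case 2: $Lh_0\le\sqrt\eta\,G_0$.* Now $a_0L\le\sqrt\eta$, so the Euclidean part of the Hessian in (14) can be absorbed in the error. Take
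$$J_0=\mathcal P_0-a_0\mathcal W_0,\qquad JZ=J_0Z-\langle\Lambda,Z\rangle g_0,\qquad \rho=1+a_0K_0.$$
Then $\rho-1\gtrsim1$ and $\|J_0\|_{\rm op}=\rho$. Let $w$ be a unit eigenvector of $J_0$ for $\rho$.

Since $\Lambda$ has the form $U_0AV_0^T$, we have $J_0\Lambda=\Lambda$. Hence $w\perp\Lambda$ and $Jw=\rho w$. With $\mu=1-\langle\Lambda,g_0\rangle\in[0.98,1.02]$, we also have $\langle\Lambda,JZ\rangle=\mu\langle\Lambda,Z\rangle$. Therefore
$$J^iZ=J_0^iZ-\langle\Lambda,Z\rangle\sum_{l=0}^{i-1}\mu^lJ_0^{\,i-1-l}g_0.\tag{17}$$

It remains to bound $\mu$. Step 1 gives $S_j=-a_jg_0+O(\eta)h_j$, and in this case $a_j/h_j=(1+O(\sqrt\eta))\beta$. Applying (9) to $X_j$ and $X_{j+1}$ gives
$$h_{j+1}/h_j=\mu+O(\sqrt\eta).$$
Since $T\sqrt\eta=T^{-2}$, it follows that $\frac12\mu^j\le a_j/a_0\le2\mu^j$ for $j\le T$.

The window is not rising, so $\mu^T\le4$. Hence $a_j\le8a_0$ and $\mu\le4^{1/T}\le\rho$. As $\|\Lambda\|\|g_0\|\lesssim1$, formula (17) gives the bound on $J^i$. This proves the claim in Case 2.

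**Step 4: The stalled set is thin.** Suppose in addition that $\Xi_0'-\Xi_0=tw$, and put $s=-a_0\nu_0G_0t$. By (13), $D_1=sw+O(\eta)|s|$. We prove by induction that
$$\|D_j-s\rho^{j-1}w\|\le\tfrac12|s|\rho^{j-1}\qquad(1\le j\le T).$$
Indeed, unroll (16) and use (15) and the induction hypothesis. The left side is then at most
$$O(T^2\sqrt\eta)\,|s|\rho^{j-1}=O(T^{-1})\,|s|\rho^{j-1}.$$

On the other hand, (7) and (16) give
$$\|D_T\|\le\sum_j\big(\|S_j\|+\|S_j'\|\big)\lesssim Ta_0G_0.$$
The factor $a_0G_0$ cancels between the two bounds, and we obtain $|t|\lesssim T\rho^{-T}/\nu$. By the choice of $T$, this gives $|t|\le e^{-\ell}/(2\nu)$.

Thus, for fixed $\Xi_1,\dots,\Xi_{T-1}$, the set of $\Xi_0$ that stall the window meets each line parallel to $w$ in length at most $e^{-\ell}/(2\nu)$. By (A2), its probability is at most $mn\,e^{-\ell}/(2\nu)=p/(2N)$. ∎

### C.3 Proof of the Complexity Bound

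Let $\mathcal E$ be the event that the conclusion of Lemma C.1 holds and that every stalled window starts at a point where $\operatorname{Hess}f\succeq-\gamma L$. By Lemmas C.1 and C.2, $\mathbb P(\mathcal E)\ge1-p$. This event does not depend on $\varepsilon$.

**Proposition C.3.** *On $\mathcal E$, consider $W$ consecutive windows starting at $X_k$, of which at least $W/T^3$ are active. If $M\varepsilon\le L^2$ and $W\ge T^{35}LF_k/\varepsilon^2$, then one of their iterates is $(\varepsilon,\gamma)$-stationary.*

*Proof.* Suppose not. Then $G_j>\varepsilon$ at all these iterates. Take $\tau=\varepsilon T^{-18}/L$ in Lemma B.3. We claim that every active window satisfies
$$\sum_j\Gamma_j\ge T^{-31}\varepsilon^2/L.$$

If the window has a long step, then $\Gamma_j\ge\varepsilon^2/(4000rL)$ for that step. Otherwise all its steps are short, and there are three cases.

- If $\sum_j\|S_j\|>\eta\varepsilon/L$, the Cauchy–Schwarz inequality gives $\sum_j\Gamma_j\ge T^{-13}\varepsilon^2/L$.
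- If $\sum_jd_j>\eta$, it gives $\sum_j\Gamma_j\ge\tau\varepsilon\eta^2/T=T^{-31}\varepsilon^2/L$.
- Otherwise the window is stalled, so $\operatorname{Hess}f\succeq-\gamma L$ at its first iterate. That iterate is not stationary, so $\|g\|>\varepsilon$ there. By (3) and Lemma B.1(b), $a\gtrsim1/L$ there as well. The first step therefore has $\Gamma\gtrsim\varepsilon^2/L$.

This proves the claim.

Now sum Lemma B.3 over all $WT$ steps. The terms $\Gamma_j$ total at least $WT^{-34}\varepsilon^2/L$. The terms $O(L\tau^2)$ total $O(WT^{-35}\varepsilon^2/L)$, which is at most half as much.

By Lemma B.1(a), $\varepsilon^2<G_j^2\le6LF_k$ throughout. Hence $\sum_j\|e_j\|^2/L\le6F_k$ and $\tau|\Psi_j|\lesssim F_k$. We conclude that
$$WT^{-34}\varepsilon^2/L\lesssim F_k.$$
This contradicts the assumption on $W$. ∎

**Proof of Theorem 3.2.** For $C$ large enough, $W=\lfloor N/T\rfloor$ is at least $8(u(X_0)+T^{14})$ and at least $T^{35}LF_0/\varepsilon^2$. On $\mathcal E$, at least $W/(8T^2)\ge W/T^3$ of the windows are active. Apply Proposition C.3 with $k=0$. ∎

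**Proof of Corollary 3.3.** Fix $k$, $\gamma$, $p$ and a small $\varepsilon$, and condition on the history up to $X_k$. Since $\ell\le N^{o(1)}$, Theorem 3.2 applies from $X_k$ for all large $N$. Letting $p\to0$, we see that some iterate from time $k$ on is almost surely $(\varepsilon,\gamma)$-stationary.

Hence there is almost surely a subsequence of $(1/j,1/j)$-stationary iterates. By the remark after Definition 3.1, each of its limit points has the stated property. ∎

## Appendix D: Proofs for Sections 1 and 4

Assume $\delta_{2r}\le\delta<1/2$, and put $D=X-X^*$. Parts (i) and (ii) of (A1) hold with $L=3/2$, $M=0$ and $f_*=0$. The function $G=\sqrt L\,\|\mathcal AD\|$ is $L$-Lipschitz on $\mathcal R_r$ and is at least $\|\nabla f\|_2$. Also
$$\|\mathcal AD\|^2=\langle\nabla f,D\rangle\le\sqrt{2r}\,\|\nabla f\|_2\|D\|\le2\sqrt r\,\|\nabla f\|_2\|\mathcal AD\|.$$
So part (iii) holds as well.

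Take $\gamma=(1-2\delta)/3$. The next lemma is a form of the known landscape property [23, 24] in which no singular value of $X^*$ appears.

**Lemma D.1.** *Every $(\varepsilon,\gamma)$-stationary point satisfies $\|X-X^*\|\lesssim\varepsilon$.*

*Proof.* Let $\mathcal S$ be the space of matrices whose columns lie in $\operatorname{col}X+\operatorname{col}X^*$ and whose rows lie in $\operatorname{row}X+\operatorname{row}X^*$. It contains $D$, and its elements have rank at most $2r$. The compression $\mathcal H$ of $\mathcal A^*\mathcal A$ to $\mathcal S$ therefore has spectrum in $[1-\delta,1+\delta]$.

Put $Z=\mathcal HD$, which is the projection of $\nabla f(X)$ onto $\mathcal S$, and put $t=1/(1-\delta^2)\le4/3$. The spectrum of $\mathcal H^{-1}$ lies in $[t(1-\delta),t(1+\delta)]$. Hence
$$\|D\|\le2\|Z\|,\qquad \|D-tZ\|\le\delta t\|Z\|.$$
If $\|\nabla f(X)\|_2\le\varepsilon$, then $\|Z\|\le\sqrt{2r}\,\varepsilon$ and we are done.

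Otherwise $\|g\|\le\varepsilon$ and $\lambda_{\min}\ge-\gamma L=\delta-\frac12$. The eigenvector in Appendix A gives $\lambda_{\min}\le1+\delta-K$. So $K\le3/2$.

The projection onto $\mathcal S$ commutes with $\mathcal P_X$ and does not increase the spectral norm. Thus $Z^\perp=Z-\mathcal P_XZ$ satisfies
$$\|Z-Z^\perp\|\le\varepsilon,\qquad t\|Z^\perp\|_2\le2\sigma_r(X).$$
The nonzero singular values of $X-tZ^\perp$ are those of $X$ together with those of $tZ^\perp$. Therefore
$$\sigma_{r+j}(X-tZ^\perp)\ge\min\{\sigma_r(X),\,t\sigma_j(Z^\perp)\}\ge\tfrac t2\sigma_j(Z^\perp).$$
Since $\operatorname{rank}X^*\le r$, the Eckart–Young theorem gives
$$\tfrac t2\|Z^\perp\|\le\|D-tZ^\perp\|\le\delta t\|Z^\perp\|+\tfrac32t\varepsilon.$$
So $\|Z^\perp\|\le\varepsilon/\gamma$, and $\|D\|\le4\varepsilon/\gamma$. ∎

**Proof of Theorem 4.1.** By Lemma B.1(a), the sequence $\tilde F_k=F_k\exp(-\sum_{j<k}\nu_j^2)$ is nonincreasing. Group the windows into $b=\lfloor N/T^{38}\rfloor$ blocks of $T^{37}$ windows. Call a block *productive* if at least a fraction $T^{-3}$ of its windows are active.

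Work on $\mathcal E$. For $C$ large enough, Lemma C.1 applies to the $bT^{37}$ windows, so at least a fraction $1/(8T^2)$ of them are active. The unproductive blocks account for a fraction at most $T^{-3}\le1/(16T^2)$. Hence at least $b/(16T^2)$ blocks are productive.

Consider a productive block starting at $X_k$ with $F_k>0$. Apply Proposition C.3 with accuracy $\sqrt{LF_k}/T$. By Lemma D.1, some iterate of the block has $f\lesssim F_k/T^2$. So $\tilde F$ at least halves over the block, and
$$\|X_N-X^*\|^2\le4F_N\le12\cdot2^{-b/(16T^2)}F_0\le9\cdot2^{-b/(16T^2)}\|X_0-X^*\|^2.$$
For $C$ large enough, the right side is at most $\varepsilon^2\|X_0-X^*\|^2$.

If the errors are as in Corollary 3.3, this shows that $\tilde F_k\to0$ in probability. The sequence is monotone, so it converges to zero almost surely. ∎

**Proof of Corollary 1.1.** By [6], $q\ge Cr(m+n)$ Gaussian measurements satisfy $\delta_{2r}\le1/4$ with probability at least $1-2e^{-cq}$. The errors satisfy (A2) for every $N$.

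With $p=0.01$, the number $\ell$ is at most an absolute constant times $s\log(mnN)$. Also
$$u(X_0)\le\log\big(1+r\|X_0-X^*\|/\sigma_r(X_0)\big).$$
Apply Theorem 4.1 and enlarge $C$. ∎

**Proof of Proposition 4.2.** Let $E_i$ be the matrix with a one in position $(i,i)$ and zeros elsewhere, and put $\bar E=E_1+\dots+E_{r-1}$.

(i) Take $X^*=\bar E+E_{r+1}$ and $X_0=\bar E+E_r$. If $X_k=\bar E+s_kE_r$ with $s_k>0$, then $g_k=s_kE_r$ and $X_{k+1}=\bar E+(1-\alpha_k)s_kE_r$. The entry $(r+1,r+1)$ thus stays zero.

(ii) Let $\mathcal A^*\mathcal A$ act on $\operatorname{span}\{E_r,E_{r+1}\}$ by the matrix $\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}$, and on the orthogonal complement as $1+\delta$ times the identity. Then $\delta_{2r}\le\delta$. Take
$$X_0=\bar E+E_r,\qquad X^*=\bar E+E_{r+1}/\delta.$$
Then $\nabla f(X_0)=-KE_{r+1}$ with $K=(1-\delta^2)/\delta<1+\delta$. In particular $g_0=0$.

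The Hessian at $X_0$ is block diagonal. It is at least $1$ on the matrices $U_0AV_0^T$, and at least $1+\delta-K>0$ on the rest of the tangent space. So $f$ grows quadratically on some neighborhood $\mathcal U$ of $X_0$ in $\mathcal R_r$ whose closure excludes $X^*$.

Put $\zeta^2=\sum_k\nu_k^2$. Lemma B.1(a) does not use the bound $G\le3\sqrt r\|\nabla f\|_2$, so it gives $f(X_k)\le e^{\zeta^2}f(X_0)$. If $X_k\in\mathcal U$, then $\|X_k-X_0\|$, $\|g_k\|$ and $\|e_k\|$ are each at most a constant times $\zeta$. By (6), so is $\|X_{k+1}-X_0\|$. For small $\zeta$, induction shows that all iterates stay in $\mathcal U$. ∎
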